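# Testing Convexity with Sections of Small Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the random sections of a compact set $S\subseteq\mathbb R^n$ must be before their convexity forces $S$ to be approximately convex. Let $F$ be the flat through $k+1$ uniform random points of $S$, and let $d=n-k$, where $1\le k<n$. We show that if $S$ is not $\epsilon$-convex, then $S\cap F$ is non-convex with probability at least $(\epsilon/2d)^{O(d)}$. For hyperplanes this bound is polynomial in $\epsilon$ and independent of $n$. It extends to sections that are only approximately convex, in the sense of a flat-versus-point test. For $d\ge8$ and $\epsilon\le10^{-7}$, we give sets that are not $\epsilon$-convex and for which the probability is at most $(c\epsilon n/d^{3/2})^{d/4}$. Thus $\mathsf{poly}(n,1/\epsilon)$ random sections suffice exactly when their codimension is bounded.

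## 1 Introduction

A set is convex when all of its one-dimensional sections are. Rademacher and Vempala [1] showed that this characterization is fragile. Call $S$ *$\epsilon$-convex* if its symmetric difference with some convex set has volume at most $\epsilon\operatorname{vol}(S)$. They found a set that is not $1/(12n^2)$-convex, although the line through two of its random points meets it in an interval with all but exponentially small probability. They conjectured that planes would do better. This suggests a more basic question: Do sections of *any* dimension below $n$ characterize convexity robustly? If so, which dimensions?

The earlier results on such tests are negative. Blais and Bommireddi [2] showed that the line segment test and the convex hull test need exponentially many queries even for constant $\epsilon$. Chen, De, Nadimpalli, Servedio and Waingarten [3] showed that in Gaussian space the number of membership queries of any tester must grow with $n$. The closest positive results that we know have other hypotheses. Balko, Jelínek, Valtr and Walczak [4] find a convex subset of $S$ when full-dimensional random simplices often lie in $S$, with a loss depending on $n$. Figalli and Jerison [5] deduce convexity of a bounded set of finite perimeter from log-concavity of almost all of its hyperplane marginals.

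We prove that the right parameter is the codimension $d$. If the flat through $n-d+1$ random points cuts $S$ in a convex set with probability at least $1-(\epsilon/2d)^{c_1d}$, for an absolute constant $c_1$, then $S$ is $\epsilon$-convex. In particular, if a random hyperplane section is convex with probability $1-\delta$, then $S$ is $O(\delta^{1/c_1})$-convex, *whatever the dimension*. We assume only that $S$ is compact and has positive volume. The conclusion survives if each section is merely approximated by a convex set, provided that this set usually contains a given one of the spanning points and lies mostly in $S$.

We then show, for $d\ge8$ and $\epsilon\le10^{-7}$, that at least $\frac34(d^{3/2}/c_2\epsilon n)^{d/4}$ sections are needed. So polynomially many sections suffice if and only if $d$ is bounded. In the same range of $\epsilon$ and for large $n$, the two bounds show that the lines-based algorithm of [1] needs $(n/\epsilon)^{\Theta(n)}$ lines; that paper gave an exponential lower bound and no upper bound. Our examples also rule out the conjecture on planes. We close with a conjecture about fixed $\epsilon$.

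As in the analysis of lines in [1], we count sections and assume that each can be checked exactly. We do not claim an efficient implementation by oracle calls.

## 2 Preliminaries

Throughout, $S\subseteq\mathbb R^n$ is compact with positive volume, $1\le k<n$ and $d=n-k$. The points $X_0,\dots,X_k$ are independent and uniform in $S$, and $F$ is their affine hull. Put
$$\operatorname{rej}_k(S)=\mathbb P(S\cap F\text{ is not convex}).$$
The letters $c,c',c_0,c_1,c_2$ denote absolute constants.

For $U\subseteq\mathbb R^D\times\mathbb R^m$ and $a\in\mathbb R^D$, the *fiber* of $U$ over $a$ is $U_a=\{y:(a,y)\in U\}$. We write $|\cdot|$ for a fixed multiple of Lebesgue measure on $\mathbb R^m$ (of counting measure if $m=0$). The Brunn–Minkowski inequality will be used in its dimension-free form: for nonempty compact $A,B$,
$$|(1-t)A+tB|\ge|A|^{1-t}|B|^t.\tag{1}$$
It implies that $a\mapsto|U_a|$ is log-concave when $U$ is compact and convex. Four other known results are stated in the appendix.

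## 3 Sections of Bounded Codimension Suffice

**Sections-based algorithm**

INPUT: A random oracle for $S$, and integers $k$ and $\ell$.

1. Repeat $\ell$ times: draw $k+1$ random points and check whether their affine hull meets $S$ in a convex set.
2. Output "YES" if every section was convex, and "NO" otherwise.

**Theorem 1.** *If $0<\epsilon\le1$ and $\operatorname{rej}_k(S)\le(\epsilon/2d)^{c_1d}$, then $S$ is $\epsilon$-convex.*

We prove a stronger statement, modeled on the plane-versus-point test for polynomials [6].

**Definition 2.** A *table* assigns to each $k$-flat $F$, measurably, a compact convex set $L_F\subseteq F$, possibly empty. With the convention $0/0=0$, its *error* is
$$\mathbb P(X_0\notin L_F)+\mathbb E\,\frac{\operatorname{vol}_k(L_F\setminus S)}{\operatorname{vol}_k(L_F)}.$$

**Theorem 3.** *If $0<\epsilon\le1$ and some table has error at most $(\epsilon/2d)^{c_1d}$, then $S$ is $\epsilon$-convex.*

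Theorem 1 follows by taking $L_F=S\cap F$ when this set is convex, and $L_F=\emptyset$ otherwise.

The idea is to fix all but two of the random points. Then $S$ becomes a family of fibers over a space of dimension at most $d+2$, and the family is nearly convex over most lines. In that space we can afford a union bound over all lines of a random grid. We trim the fibers over the grid and take their convex hull. The fibers are measured only through (1), so their dimension never appears. Arguing fiber by fiber is familiar from work on the stability of (1); see [7].

Let $D=d+2$ if $k\ge2$, let $D=d+1$ if $k=1$, and let $m=n-D$. Fix $0<\epsilon\le1/23$. Let $N$ be the least power of 2 with $N\ge(c_0D/\epsilon)^4$, where $c_0\ge100$ is sufficiently large, and put
$$\eta=N^{-25D},\qquad\omega=N^{-2},\qquad s=\frac{2D(D+1)}N,\qquad M=N^3=2^J.$$
We will show that *a table of error at most $\eta^3$ makes $S$ $23\epsilon$-convex*. Since $D\le3d$, rescaling $\epsilon$ gives Theorem 3.

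### 3.1 Reduction to Lines in Dimension $D$

If $k\ge2$, fix affinely independent values of $X_2,\dots,X_k$ for which the conditional error is at most $\eta^3$. Choose coordinates $\mathbb R^n=\mathbb R^D\times\mathbb R^m$ in which their affine hull is $\{0\}\times\mathbb R^m$. If $k=1$, then $m=0$ and there is nothing to fix.

Scale $|\cdot|$ so that $g(a)=|S_a|$ is a probability density. The projections $a,b\in\mathbb R^D$ of $X_0,X_1$ are independent with density $g$. Moreover $F=\Pi\times\mathbb R^m$, where $\Pi$ is the plane spanned by $a,b$ if $k\ge2$, and the line through them if $k=1$. Write $L^{ab}=L^{ba}$ for $L_F$.

A *triple* $(a,b,t)$, with $0\le t\le1$, *produces* the point $x=(1-t)a+tb$. It is *good* if $\Pi$ is defined and $L=L^{ab}$ satisfies
$$|S_a\setminus L_a|\le\eta|S_a|,\qquad|S_b\setminus L_b|\le\eta|S_b|,\qquad|L_x\setminus S_x|\le\eta|L_x|.$$
Otherwise it is *bad*.

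**Lemma 4.** *For each $t$, the triple $(a,b,t)$ is bad with probability at most $\theta=N^{2D}\eta$.*

*Proof.* Given $a$ and $b$, the point $X_0$ is uniform in its fiber. By Markov's inequality and symmetry, each of the first two conditions fails with probability at most $\eta^2$.

Now condition on $\Pi$. By Theorem 13, the pair $(a,b)$ has density $g(a)g(b)|\psi(a,b)|^d/Z$ on $\Pi^2$, where $\psi$ is a polynomial of degree at most 2. If $\operatorname{vol}_kL=0$, the first condition fails almost surely, so assume otherwise. Put
$$W=\int_\Pi|L_x|\,dx,\qquad\nu(x)=|L_x|/W,\qquad B=\{x\in\Pi:|L_x\setminus S_x|>\eta|L_x|\}.$$
The density $\nu$ is log-concave, and the bound on the error gives $\mathbb E\,\nu(B)\le\eta^2$.

First, if $(a,b)$ has law $\nu\otimes\nu$, then $x$ has density at most $9\nu$. To see this we may assume $0<t\le1/2$. With $a=(x-tb)/(1-t)$, log-concavity and Hölder's inequality bound the density by
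$$4\int\nu(a)\nu(b)\,db\le4\nu(x)\int\nu(a)^t\nu(b)^{1-t}\,db\le4t^{-2t}\nu(x)\le9\nu(x).$$

Next, let $\psi_0$ be the median of $|\psi|$ under $\nu\otimes\nu$, and suppose that $\nu(B)\le1/8$. Outside $B$ we have $g\ge W\nu/2$. The pairs with $a,b\notin B$ and $|\psi|\ge\psi_0$ have $\nu\otimes\nu$-measure at least $1/4$, so $Z\ge W^2\psi_0^d/16$. When the first two conditions hold, $g\le2W\nu$ at $a$ and $b$. So the probability that only the third condition fails is at most
$$64\,\mathbb E_{\nu\otimes\nu}\big[\mathbf 1_{x\in B}\,(|\psi|/\psi_0)^d\big]\le192\,N^d\sqrt{\nu(B)},$$
by Cauchy–Schwarz and Theorem 14 with $p=2d$. The last bound is trivially valid if $\nu(B)>1/8$. Averaging over $\Pi$ gives a total of at most $2\eta^2+192N^d\eta\le\theta$. □

**Lemma 5.** *There are $0<\tau<T$ with $T/\tau=4^{2D+5}/\epsilon^2\le N^D$ such that $\mathbb P(g(a)<\tau)\le\epsilon+2\theta$ and $\mathbb P(g(a)>T)\le4\theta$.*

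*Proof.* If $(a,b,\frac12)$ is good, (1) gives $g(\frac{a+b}2)\ge\frac12\sqrt{g(a)g(b)}$. Hence, for fixed $a$ and $\rho>0$,
$$\mathbb P_b\big((a,b,\tfrac12)\text{ is good and }g(b)\le\rho^2g(a)\big)\le2\rho\int g(\tfrac{a+b}2)\,db=2^{D+1}\rho.$$
Let $\gamma$ be a median of $g(a)$, and put $\tau=\epsilon^24^{-D-2}\gamma$ and $T=4^{D+3}\gamma$. Taking $\rho=\epsilon2^{-D-2}$ and considering the $a$ with $g(a)\ge\gamma$, we get $\frac12\mathbb P(g(b)<\tau)\le\theta+\epsilon/2$. Taking $\rho=2^{-D-3}$, we see that for every $a$ with $g(a)>T$ the triple is bad with probability at least $1/4$. □

Call a triple *faulty* if $g(a),g(b)\ge\tau/4$, and either it is bad or one of $g(a),g(b),g(x)$ exceeds $T$. For fixed $t$,
$$\operatorname{vol}_{2D}\{(a,b):(a,b,t)\text{ is faulty}\}\le2^{D+6}\theta/\tau^2.\tag{2}$$
Indeed, bad triples contribute at most $16\theta/\tau^2$. The sets $\{g\ge\tau/4\}$ and $\{g>T\}$ have volumes at most $4/\tau$ and $4\theta/\tau$. Since $\max(t,1-t)\ge1/2$, each of the other three cases contributes at most $2^D\cdot16\theta/\tau^2$.

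If a triple is not faulty and $g(a),g(b)\ge\tau/4$, then
$$|S_a\setminus L_a|\le\eta T,\qquad|S_b\setminus L_b|\le\eta T,\qquad|L_x\setminus S_x|\le2\eta T.\tag{3}$$
Let $U\subseteq\mathbb R^n$ be closed and convex, and put $u(x)=|S_x\cap U_x|$. Apply (1) to the fibers of $L\cap U$, and use (3) and $12\eta T/\tau\le\omega$. For every triple that is not faulty, this gives
$$u(a),u(b)\ge\tau/4\quad\Longrightarrow\quad u(x)\ge(1-\omega)\,u(a)^{1-t}u(b)^t.\tag{4}$$
The choice $U=\mathbb R^n$ gives (4) for $g$ itself.

### 3.2 Choosing a Grid

Given affine coordinates on $\mathbb R^D$, let $v_0$ be the origin and $v_1,\dots,v_D$ the unit vectors. Let $\Sigma$ be the simplex with these vertices, $z_0$ its centroid, and $\beta_0,\dots,\beta_D$ its barycentric coordinates. Put
$$Q=[-1,1]^D,\qquad\Lambda=Q\cap N^{-1}\mathbb Z^D,\qquad\Gamma=Q\cap N^{-4}\mathbb Z^D.$$
Then $\#\Gamma\le N^{5D}$.

For $a\in Q$, let $\phi(a)=(1-s)a+sz_0$. Let $V(a)$ be the set of $2^D$ vertices of the half-open cell of $N^{-1}\mathbb Z^D$ containing $\phi(a)$. For $p\in V(a)$, define $z=z(a,p)$ by $p=(1-s)a+sz$. Then
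$$\beta_j(z)\ge\frac1{D+1}-\frac D{sN}=\frac1{2(D+1)}.\tag{5}$$
So $z\in\Sigma$ and $p\in\Lambda$. We call $a$ *nice* if none of the following triples is faulty:

- (i) the $2^D-1$ triples that produce $\phi(a)$ from $V(a)$ by interpolating one coordinate at a time;
- (ii) for each $p\in V(a)$, the $D$ triples that produce $z$ by starting at $v_0$ and moving towards $v_1,\dots,v_D$ in turn;
- (iii) for each $p\in V(a)$, the triple $(a,z,s)$, which produces $p$.

**Lemma 6.** *Let $\Omega=\{\tau\le g\le T\}$. There are affine coordinates on $\mathbb R^D$ in which:*

- *(a) $v_0,\dots,v_D\in\Omega$, and $\Omega\cap Q$ has probability at least $1-6\epsilon$ under $g$;*
- *(b) no triple $(p,q,t)$ with distinct $p,q\in\Gamma$ and $t\in\{0,\frac12\}$ is faulty;*
- *(c) the points of $Q$ that are not nice have volume at most $N^{-2D}$.*

*Proof.* By Lemma 5, $\Omega$ has probability at least $1-2\epsilon$. Draw $R=\lceil(D+1)/\epsilon\rceil$ points from $g$ conditioned on $\Omega$; this density is at most $2T$. Let $v_0,\dots,v_D$ be the vertices, in the order drawn, of the largest simplex that they span. It is almost surely unique.

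For (a) we use a standard sampling argument (compare [8]). If one more sample falls outside $Q$, it has a barycentric coordinate of absolute value greater than 1. It is then a vertex of the largest simplex among all $R+1$ points, an event of probability $(D+1)/(R+1)\le\epsilon$. By Markov's inequality, (a) holds with probability at least $3/4$.

Now fix a triple $(a,b,t)$ by its coordinates, with $\|a-b\|_\infty\ge N^{-4}$. For each $i$,
$$\sum_{j\ne i}\big(\beta_i(a)\beta_j(b)-\beta_j(a)\beta_i(b)\big)=\beta_i(a)-\beta_i(b).$$
So for some $i,j$ the corresponding minor has absolute value at least $N^{-5}$. Suppose first that $v_0,\dots,v_D$ were independent samples. Conditioning on all but $v_i,v_j$ shows that the pair of points with coordinates $a,b$ would have density at most $(2T)^2N^{5D}$. A union bound over the choice of vertices and (2) now show that the triple is faulty with probability at most
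$$R^{D+1}(2T)^2N^{5D}\,2^{D+6}\theta/\tau^2\le N^{12D}\eta=N^{-13D}.$$
Thus (b) fails with probability at most $2N^{-3D}$.

Each $a\in Q$ has at most $(D+2)2^D$ triples. In (i) and (ii) the endpoints are at least $1/N$ apart. In (iii) they are at least $N^{-4}$ apart unless $a$ is within $N^{-4}$ of $\Lambda$. The expected volume in (c) is therefore at most
$$(6/N^3)^D+(D+2)4^DN^{-13D}\le N^{-2D}/4.$$
So (c) holds with probability at least $3/4$, and all three properties hold with positive probability. □

We adopt these coordinates and rescale $|\cdot|$ so that $\operatorname{vol}S=\int g=1$ again. This multiplies $g,\tau,T$ by a common factor. It does not affect (3), (4), or which triples are faulty.

### 3.3 Building the Convex Set

The table gives convex approximations to the fibers over the grid that are nearly closed under averaging. The next lemma makes the inclusions exact. For a finite set $P\subseteq\mathbb R^D$, let $P_j$ be the set of averages of $2^j$ points of $P$, with repetition allowed.

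**Lemma 7.** *Let $C_r\subseteq\mathbb R^m$ be compact and convex for $r\in P_J$. Put*
$$E_r=\Big(\bigcup_{p,q\in P_J,\ p+q=2r}\tfrac12(C_p+C_q)\Big)\setminus C_r,\qquad\sigma=J\sum_{r\in P_J}|E_r|.$$
*Suppose that $|C_p|>\sigma$ for all $p\in P$. Then there are compact convex sets $A_p\subseteq C_p$, $p\in P$, with $|C_p\setminus A_p|\le\sigma$, such that*
$$\tfrac1M(A_{p_1}+\dots+A_{p_M})\subseteq C_r\quad\text{whenever }p_1,\dots,p_M\in P\text{ have average }r.$$

*Proof.* If $m=0$, the hypothesis forces every $E_r$ to be empty, and $A_p=C_p$ works. Let $m\ge1$. Start with $A_p=C_p$ and shrink these sets in phases $j=1,\dots,J$. Phase $j$ achieves the inclusion for averages of $2^j$ sets, treating each $r\in P_j$ in turn. Later shrinking preserves it.

Fix $j$ and $r$. Call $2^{-j}(A_{p_1}+\dots+A_{p_{2^j}})$ an *$r$-average* if the indices have average $r$. By the previous phase, every $r$-average lies in $C_r\cup E_r$. Write $C_r$ as a countable intersection of halfspaces $H_i=\{y:\langle w_i,y\rangle\le h_i\}$, and put
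$$\sigma_i=|(E_r\cap H_1\cap\dots\cap H_{i-1})\setminus H_i|,\qquad\text{so that}\quad\sum_i\sigma_i=|E_r|.$$
For $i=1,2,\dots$, cut from every $A_p$ a cap of measure $\sigma_i$ in the direction $w_i$. Over the whole process each set loses at most $\sigma$, so it keeps a nonempty interior.

We claim that after cut $i$ every $r$-average lies in $H_i$. Let $h(p)$ be the maximum of $\langle w_i,\cdot\rangle$ on $A_p$ after this cut. If the claim first fails at $i$, then $h(p_1),\dots,h(p_{2^j})$ have average greater than $h_i+\delta$ for some $\delta>0$ and some indices with average $r$. Consider the caps $\{\langle w_i,y\rangle\ge h(p)-\delta\}$ of the corresponding sets *before* the cut. Each has measure greater than $\sigma_i$, and by (1) so does their average. But this average lies in $(E_r\cap H_1\cap\dots\cap H_{i-1})\setminus H_i$, a contradiction.

Taking the intersection over all cuts puts every $r$-average inside $C_r$. □

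Let $P=\{p\in\Lambda:g(p)\ge\tau/2\}$. It contains $v_0,\dots,v_D$, and $P_J\subseteq\Gamma$. By Lemma 6(b) and (4), $g\ge(1-\omega)^J\tau/2\ge\tau/4$ on $P_J$. Lemma 6(b) then also gives $g\le T$ on $P_J$. For $r\in P_J$ define
$$C_r=\bigcap_{q\in P_J\setminus\{r\}}L^{rq}_r.$$
By (3) with $t=0$, we have $|S_r\setminus C_r|\le N^{5D}\eta T$ and $|C_r\setminus S_r|\le2\eta T$.

If $p\ne q$ have midpoint $r$, then $\frac12(C_p+C_q)\subseteq L_r^{pq}$. So $E_r$ is covered by $S_r\setminus C_r$ and the sets $L_r^{pq}\setminus S_r$, and (3) gives $|E_r|\le3N^{5D}\eta T$. Hence $\sigma\le3JN^{10D}\eta T\le N^{-13D}\tau$. Lemma 7 applies, and
$$|S_p\setminus A_p|\le\omega\tau/4\quad(p\in P),\qquad|C_r\setminus S_r|\le\omega\tau/4\quad(r\in P_J).\tag{6}$$

Our convex set is
$$K=\operatorname{conv}\bigcup_{p\in P}\{p\}\times A_p.$$
Write $G(a)=|K_a|$. By (6), $|A_p|\ge(1-\omega)g(p)$. So (1) gives $G\ge(1-\omega)\tau/2$ on $\operatorname{conv}P$, which contains $\Sigma$. Elsewhere $G=0$.

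Lemma 7 controls only convex combinations with denominator $M$. We reach the others by unbiased rounding, using the vertices of $\Sigma$ to absorb the rounding error. The reduction to $D+1$ terms is the one behind the Shapley–Folkman lemma [9].

**Lemma 8.** *Let $a\in\operatorname{conv}P$, $p\in V(a)$ and $z=z(a,p)$. Then $p\in P_J$ and*
$$(1-s)K_a+s\sum_j\beta_j(z)A_{v_j}\subseteq C_p.$$

*Proof.* A point of $K_a$ has the form $\sum_{q\in P}\lambda_qy_q$, with $y_q\in A_q$ and $\lambda$ in the polytope $\{\lambda\ge0:\sum\lambda_q=1,\ \sum\lambda_qq=a\}$. The vertices of this polytope have at most $D+1$ nonzero entries. By convexity it suffices to treat points $y=\sum_{i=0}^D\lambda_iy_i$, where $y_i\in A_{p_i}$ and $a=\sum_i\lambda_ip_i$ is a convex combination. Fix also $w_j\in A_{v_j}$.

Round $M(1-s)\lambda_i$ at random to an adjacent multiple $\xi_i\ge0$ of $N$, preserving its expectation. Put
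$$\zeta_j=M\beta_j(p)-\sum_i\xi_i\beta_j(p_i).$$
This is an integer, since $\beta_j$ takes values in $N^{-1}\mathbb Z$ on $\Lambda$. By (5), $\mathbb E\zeta_j=Ms\beta_j(z)\ge N^2$. Since $|\beta_j|\le D+1$ on $Q$, we have $|\zeta_j-\mathbb E\zeta_j|\le(D+1)^2N\le N^2$. Thus $\zeta_j\ge0$. By construction,
$$\sum_i\xi_i+\sum_j\zeta_j=M,\qquad\sum_i\xi_ip_i+\sum_j\zeta_jv_j=Mp.$$
So $p\in P_J$, and Lemma 7 gives $\frac1M(\sum\xi_iy_i+\sum\zeta_jw_j)\in C_p$ for every outcome. The expectation of this point is $(1-s)y+s\sum\beta_j(z)w_j$, and it too lies in $C_p$. □

### 3.4 The Convex Set Is Close to $S$

*Proof of Theorem 3.* Put $\kappa=(1-\omega)^{D+1}$. Our choice of $N$ ensures
$$s\ln(2T/\tau)\le\epsilon/2,\qquad\kappa^2\ge1-\epsilon/2,\qquad Ds\le\epsilon,\qquad\kappa(1-\omega)2^s\ge1.$$
Let $a\in\operatorname{conv}P$ and $p\in V(a)$. Lemma 8 and (1) give $|C_p|\ge(1-\omega)G(a)^{1-s}\tau^s\ge\tau/4$. By (6),
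$$T\ge g(p)\ge(1-\omega)^2G(a)^{1-s}\tau^s.\tag{7}$$
In particular, $G\le2T$ everywhere.

Next, let $a\in\Omega\cap Q$ be nice and $p\in V(a)$. Applying (4) along the triples (ii) gives $g(z)\ge(1-\omega)^D\tau$. The triple (iii) then gives
$$g(p)\ge\kappa\,g(a)^{1-s}\tau^s.\tag{8}$$

Define $f=\max(G,\,g\mathbf 1_\Omega)\le2T$ on $Q$. Let $a$ be nice with $f(a)>0$, so that $f(a)\ge(1-\omega)\tau/2$. By (7) and (8), every $p\in V(a)$ satisfies
$$g(p)\ge\kappa f(a)^{1-s}\tau^s\ge\kappa(1-\omega)2^s\,\tau/2\ge\tau/2.$$
Thus $V(a)\subseteq P$. Put $u(x)=|S_x\cap K_x|$. By (6), $u(p)\ge(1-\omega)g(p)$ on $V(a)$. Applying (4) through the $D$ levels of the triples (i), we get
$$u(\phi(a))\ge\kappa\min_{p\in V(a)}g(p)\ge\kappa^2(\tau/2T)^sf(a)\ge(1-\epsilon)f(a).$$
Let $I$ be the integral of $f$ over the nice points. The map $\phi$ has Jacobian $(1-s)^D\ge1-\epsilon$, so
$$1\ge\operatorname{vol}(S\cap K)\ge(1-2\epsilon)I.\tag{9}$$

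It remains to check that the other points carry little volume. By (9), $I\le1+3\epsilon$. Since $f\ge\tau/4$ on $\Sigma$, Lemma 6(c) gives $I\ge\tau/(8\,D!)$. Hence $\tau\le16\,D!$, and $TN^{-2D}\le16\,D!\,N^{-D}\le\epsilon$. Parts (a) and (c) of Lemma 6 now yield
$$I\ge1-7\epsilon,\qquad\operatorname{vol}K\le I+2\epsilon\le1+5\epsilon.$$
By (9), $\operatorname{vol}(S\cap K)\ge1-9\epsilon$. Therefore
$$\operatorname{vol}(S\,\Delta\,K)\le1+(1+5\epsilon)-2(1-9\epsilon)=23\epsilon.\qquad\square$$

Only two of the spanning points had to be random. So for $k\ge2$, Theorems 1 and 3 also hold for the *linear* span of $k$ random points, the kind of section proposed in [1]: use the origin as one of the fixed points.

## 4 The Number of Sections Is Exponential in the Codimension

**Theorem 9.** *Let $d\ge8$ and $0<\epsilon\le10^{-7}$. There is a compact set $S\subseteq\mathbb R^n$ that is not $\epsilon$-convex and satisfies*
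$$\operatorname{rej}_k(S)\le\big(c_2\,\epsilon n/d^{3/2}\big)^{d/4}.$$

We describe the set, bound its rejection probability, and then bound its distance from convexity. The notation of Section 3 is no longer in force.

### 4.1 The Sets: Cylinders with a Waist

Let $r=\lfloor d/4\rfloor$, $m=n-r$ and $\alpha=10^6\epsilon/\sqrt r$, so that $\alpha\sqrt r\le1/10$. Define
$$S=\big\{(t,y)\in[-3,3]^r\times\mathbb R^m:\ \|y\|^2\le e^{\alpha\|t\|^2/m}\big\}.$$
The $t$-component of a random point of $S$ has density proportional to $e^{\alpha\|t\|^2/2}$, so its coordinates are independent. The boundary bends slightly the wrong way in $r$ directions. A random flat of codimension at least $4r$ is tilted away from all of them, and the curvature of the ball hides the defect. Related examples are the truncated cones of [2] and the quadrics of mixed signature in [3].

### 4.2 Almost All Sections Are Convex

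**Proposition 10.** *The linear span $E$ of $X_0,\dots,X_k$, which contains $F$, meets $S$ in a non-convex set with probability at most $(c_2\epsilon n/d^{3/2})^{d/4}$.*

*Proof.* On the cube we have $\alpha\|t\|^2/m\le1$. So the second derivative of $\|y\|^2-e^{\alpha\|t\|^2/m}$ in the direction $(t',y')$ is at least $2\|y'\|^2-6e\alpha\|t'\|^2/m$. Hence $S\cap E$ is convex if $\|y'\|^2\ge9\alpha\|t'\|^2/m$ for all $(t',y')\in E$.

Write $X_i=(t_i,y_i)$. Let $B$ and $U$ be the matrices with columns $t_i/\|y_i\|$ and $y_i/\|y_i\|$. They are independent, and $U$ has full column rank almost surely. With $U^+$ denoting the pseudoinverse, the section is convex unless $\|BU^+\|^2>m/(9\alpha)$.

Multiply the columns of $U$ by independent $\chi_m$ variables to get a standard Gaussian matrix $Z$. Then $\mathbb E(Z^+\mid U)=\mathbb E(1/\chi_m)\,U^+$, and $\mathbb E(1/\chi_m)\ge m^{-1/2}$. Put $p=d/2$. By the inequalities of Markov and Jensen, the probability in question is at most
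$$(9\alpha)^{p/2}\,\mathbb E\|BZ^+\|^p.\tag{10}$$

We will use the following consequence of integrating a tail: if $W\ge0$ satisfies $\mathbb P(W\ge x)\le(w/x)^j$ for all $x>0$, and $j\ge3d/4$, then $\mathbb EW^p\le3w^p$.

Condition on $B$, which has rank at most $r'=\min(r,k+1)\ge2$. By rotation invariance of $Z$, we may assume that only the first $r'$ columns of $B$ are nonzero. The first $r'$ rows of $Z^+$ form the pseudoinverse of the matrix obtained by projecting the first $r'$ columns of $Z$ onto the orthogonal complement of the others. This is a standard Gaussian $d'\times r'$ matrix, where $d'=m-k-1+r'\le d$ and $d'-r'+1=d-r\ge3d/4$. Theorem 15 gives
$$\mathbb E\|BZ^+\|^p\le3\,(4/\sqrt d)^p\,\mathbb E\|B\|^p.$$

Let $\rho_i$ be $\|y_i\|$ divided by the radius of its fiber, a radius that is at least 1. Let $B_0$ have columns $t_i$. Then $\|B\|\le\|B_0\|\max_i\rho_i^{-1}$, and the two factors are independent. We have $\mathbb P(\max_i\rho_i^{-1}\ge x)\le(k+1)x^{-m}\le(2/x)^m$, and Theorem 16 gives $\mathbb E\|B_0\|^p\le(c\sqrt n)^p$. So (10) is at most $(c'\alpha n/d)^{d/4}$. Since $r\ge d/8$, the proposition follows. □

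### 4.3 No Convex Set Is Close

**Lemma 11.** *$S$ is not $\epsilon$-convex.*

*Proof.* Let $\lambda$ be the uniform probability measure on $[-3,3]^r$, and let $f(t)=e^{\alpha\|t\|^2/2}/Z_0$ be the density of the $t$-component with respect to $\lambda$. Suppose that $S$ is $\epsilon$-convex. The normalized fiber volumes of a nearby convex set give a log-concave $G$ with $\int|f-G|\,d\lambda\le\epsilon$.

Let $Y$ have law $\lambda$. Each $Y_i^2$ lies in $[0,9]$ and has mean $3$ and variance $36/5$. Hoeffding's lemma gives $Z_0\le\exp(3\alpha r/2+81\alpha^2r/32)$. By Chebyshev's inequality, $\|Y\|^2\ge3r-18\sqrt r$ with probability at least $44/45$, and in that case $f(Y)\ge1/3$.

We perturb about $\sqrt r$ coordinates, as one does in the middle layers of the ternary cube (compare [10]). Independently for each $i$ with $|Y_i|\le1$, let $W_i=\pm2$, with a random sign, with probability $\rho=r^{-1/2}$. In all other cases let $W_i=0$. Each coordinate of $Y\pm W$ has relative density $1-\rho$ on $[-1,1]$ and $1+\rho/2$ elsewhere. The density of $Y\pm W$ therefore has second moment $(1+\rho^2/2)^r\le e^{1/2}$ under $\lambda$. By Cauchy–Schwarz, for every measurable $A$,
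$$\mathbb P(\text{one of }Y-W,\ Y,\ Y+W\text{ lies in }A)\le4\sqrt{\lambda(A)}.\tag{11}$$

The number of nonzero $W_i$ is binomial with mean $\sqrt r/3$. By the Paley–Zygmund inequality, it is at least $\sqrt r/6$ with probability at least $1/16$. Also $f(Y\pm W)\ge f(Y)$. Put $\gamma=\alpha\sqrt r/6$. With probability at least $1/32$, then, $f\ge1/3$ at all three points and
$$\frac{f(Y-W)f(Y+W)}{f(Y)^2}=e^{\alpha\|W\|^2}\ge e^{4\gamma}.$$
But $G(Y-W)G(Y+W)\le G(Y)^2$, so on this event one of the three points lies in
$$A=\{t:f(t)\ge1/3,\ |\ln(G(t)/f(t))|\ge\gamma\}.$$
By (11), $\lambda(A)\ge2^{-14}$. On $A$ we have $|f-G|\ge\gamma/6$. Hence
$$\epsilon\ge2^{-14}\gamma/6=\frac{10^6\epsilon}{36\cdot2^{14}}>\epsilon,$$
a contradiction. □

This proves Theorem 9. The set $S$ is symmetric about the origin, so the case $k=1$, $\epsilon=10^{-7}$ of Proposition 10 also disproves the conjecture on planes in [1].

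## 5 Which Dimensions Work

Let $\ell(n,k,\epsilon)$ be the least number of rounds with which the sections-based algorithm rejects every set that is not $\epsilon$-convex with probability at least $3/4$.

**Corollary 12.**

- *(a) For a sequence $k=k(n)$, the number $\ell(n,k,\epsilon)$ is bounded by a polynomial in $n$ and $1/\epsilon$ if and only if $n-k$ is bounded. In that case it is bounded by a polynomial in $1/\epsilon$ alone.*
- *(b) Let $n$ be sufficiently large, $d\ge8$ and $\epsilon\le10^{-7}$. If $\epsilon\le n^{-2}$ or $d\ge n^{0.7}$, then $\ell(n,k,\epsilon)=(n/\epsilon)^{\Theta(d)}$.*

*Proof.* Theorem 1 gives $\ell\le\lceil2(2d/\epsilon)^{c_1d}\rceil$. In its range, Theorem 9 gives $\ell\ge\frac34(d^{3/2}/c_2\epsilon n)^{d/4}$. These bounds imply (b) and the sufficiency in (a). For necessity, fix $n$ with $d\ge8$ and $d/4$ larger than the degree of the polynomial, and let $\epsilon\to0$. □

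Our bounds leave a gap when $\epsilon$ is fixed and $d$ grows more slowly than $n^{2/3}$. We expect the sets of Section 4 to mark the true threshold.

**Conjecture.** For every $\epsilon>0$ there is $\delta>0$ such that, whenever $d\le\delta n^{2/3}$, every $S\subseteq\mathbb R^n$ with $\operatorname{rej}_k(S)\le\delta$ is $\epsilon$-convex.

## Appendix

**Theorem 13 (Blaschke–Petkantschin; see [11], Section 7.2).** *Let $a,b\in\mathbb R^D$ be independent with density $g$. Given the line through them, their joint density on it is proportional to $g(a)g(b)\|a-b\|^{D-1}$. Given the plane that they span linearly, their joint density on it is proportional to $g(a)g(b)|\det(a,b)|^{D-2}$, with the determinant taken in that plane.*

**Theorem 14 ([12], Theorem 8).** *Under any log-concave probability density, a nonzero polynomial $\psi$ of degree at most 2 satisfies $\mathbb P(|\psi|\le x\|\psi\|_p)\le cp\sqrt x$ for all $p\ge1$ and $x>0$. In particular, $\|\psi\|_p$ is at most $4c^2p^2$ times the median of $|\psi|$.*

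**Theorem 15 (Chen and Dongarra; see [13], Proposition A.3).** *Let $Z$ be a standard Gaussian $i\times j$ matrix with $i\ge j\ge2$. For all $x>0$,*
$$\mathbb P(\|Z^+\|\ge x)\le\Big(\frac{e\sqrt i}{(i-j+1)\,x}\Big)^{i-j+1}.$$

**Theorem 16 ([14], Theorem 4.4.5).** *Let $B$ be an $i\times j$ matrix with independent mean-zero entries in $[-3,3]$. For all $x>0$, $\mathbb P\big(\|B\|>c(\sqrt i+\sqrt j+x)\big)\le2e^{-x^2}$.*
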